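# Argument Networks of Bounded Spine Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Darwiche's polytree algorithm computes arguments in singly connected argument networks, and jointree methods extend it to bounded treewidth. I introduce a graph parameter, called spine width, which is at most the treewidth plus one and can be as small as two when the treewidth is linear. For fixed spine width, arbitrary tables, and any observation on the leaves, the same arguments can be constructed in polynomial time, as circuits that may use negation. At spine width two, computing probabilities is already #P-hard, and some arguments in $n$-node networks need size $2^{n^{\Omega(1)}}$ if only conjunction and disjunction are used.

## 1 INTRODUCTION

Argument calculus took its algorithms from probability calculus, and with them it took their limits. Theorems 8 and 9 of [Darwiche, 1993] compute the argument $\Delta(\delta\supset\ell)$ efficiently for each literal $\ell$, provided the network is singly connected and $\delta$ is a state of some one-parent leaves. The jointree method handles any network, at a cost exponential in the treewidth of its moral graph [Darwiche, 1998].

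Under complexity assumptions, bounded treewidth is known to be necessary for related tasks [Grohe, 2007; Chandrasekaran *et al.*, 2008; Kwisthout *et al.*, 2010]. But those results concern numerical inference or variables with many values. Known ways around treewidth use special tables, such as functional ones [Darwiche, 2022] or ones that admit a backdoor to a tractable language [Ganian *et al.*, 2017].

In this paper, I extend the polytree theorem beyond bounded treewidth without restricting the tables. For a network with $n$ nodes and spine width at most $k$, where $k\geq1$, the arguments $\Delta(\delta\supset\ell)$ can be constructed in time $n^{O(k)}$ for any state $\delta$ of any leaves. Arguments are represented as circuits over the table entries, with negation allowed. As in the original Theorem 9, a shared subexpression is counted once.

Section 2 reviews argument networks and dominators. Section 3 proves the independence property behind the algorithm. Section 4 defines spine width and shows how to find a suitable jointree. Section 5 proves the main theorem. Section 6 separates the result from probabilistic and negation-free methods and examines its limits. Section 7 gives applications.

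## 2 ARGUMENT NETWORKS

An *argument network* consists of a directed acyclic graph $\mathcal G$ on a set $V$ of propositions and a table for each node. For each state $u$ of the parents of $v$, the table of $v$ has entries $\mathcal Q(u,v)$ and $\mathcal Q(u,\neg v)$. These are sentences over a separate set of propositions, called *assumptions*, and their conjunction is unsatisfiable.

The database $\Delta$ contains $\mathcal Q(u,\ell)\supset(u\supset\ell)$ for every entry. The *argument* $\Delta(\phi)$ is the weakest sentence over the assumptions that entails $\phi$ together with $\Delta$. A *root* has no parents, a *leaf* has no children, and a *family* is a node together with its parents.

### 2.1 Plans

Fix a truth assignment $\omega$ to the assumptions. The following is a logical version of the response functions of [Balke and Pearl, 1994].

**Definition 1** *A plan for $A\subseteq V$ gives each $v\in A$ a Boolean function $\theta_v$ of its parents, such that $\theta_v(u)=1$ if $\omega\models\mathcal Q(u,v)$ and $\theta_v(u)=0$ if $\omega\models\mathcal Q(u,\neg v)$. Evaluating a plan for $V$ in topological order gives its outcome. The plan succeeds if all leaves are true in the outcome.*

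**Lemma 1** *$\omega\models\Delta(\phi)$ iff the outcome of every plan for $V$ satisfies $\phi$.*

**Proof.** We have $\omega\models\Delta(\phi)$ iff $\phi$ holds in every state of $V$ that satisfies $\Delta$ together with $\omega$. Every outcome is such a state. Conversely, such a state prescribes a permitted value in one row of each table. The other rows can be filled in because the two entries of a row are never both true. ∎

### 2.2 Dominators

Node $v$ *dominates* $u$ if every directed path from $u$ to a leaf contains $v$. This is a partial order. Dominators have long been used to simplify signal probability computations; see, for example, [Krenz *et al.*, 2002]. I need one basic fact:

> (D) If $v$ dominates $u$, then it dominates every node $y$ on a directed path from $u$ to $v$.

Otherwise, going from $u$ to $y$ and then on to a leaf would avoid $v$.

A *chain* is a set that is linearly ordered by dominance. By (D), the dominators of a node form a chain. The *breadth* of a set is the least number of chains that cover it.

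**Definition 2** *Let $Z\subseteq V$. For $v\in Z$, let $v^+$ be the nearest other node of $Z$ that dominates $v$, if there is one, and call $v$ a predecessor of $v^+$. Node $v$ is serial if $v^+$ exists and has no other predecessor. The remaining nodes of $Z$ are ends. The links from serial nodes $v$ to $v^+$ partition $Z$ into sequences, called runs, each of which finishes at an end.*

**Lemma 2** *A set $Z$ of breadth at most $k$ has at most $2k$ runs. If $v$ is serial, every directed path from $v$ to a leaf meets $Z$ next at $v^+$.*

**Proof.** A run starts at a node with no predecessor or at a node with at least two. Nodes of the first kind are pairwise incomparable, so there are at most $k$. The links $v\mapsto v^+$ form a forest, so there are no more nodes of the second kind than of the first.

Suppose a path from a serial $v$ meets some $y\in Z$ strictly between $v$ and $v^+$. By (D), $v^+$ dominates $y$. The sequence $y,y^+,\ldots$ therefore reaches $v^+$, and it does so through the only predecessor $v$. Then $v$ dominates its own proper descendant $y$, contrary to acyclicity. ∎

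## 3 INDEPENDENCE

The *boundary* $\partial A$ is the set of tails of the arcs that run between $A$ and $V\setminus A$, in either direction. Partition $V$ into parts $A_0,\ldots,A_r$, and let $X=\bigcup_j\partial A_j$. Thus $X$ consists of the nodes that have a child in another part.

By d-separation, the parts become independent once all of $X$ is instantiated. This section shows that a run need not be instantiated: one position and one parity suffice. The idea comes from the description of width-two branching programs by decision lists and parities [Bshouty *et al.*, 1998].

Choose $Z\subseteq X$, form its runs, and call the nodes of $\Phi=X\setminus Z$ *loose*. Call $Z$ *clean* if every directed path from a serial $v$ to a leaf meets $X$ next at $v^+$.

**Lemma 3** *If every loose node lies in at least three of the boundaries $\partial A_j$, then $Z$ is clean.*

**Proof.** Otherwise, by Lemma 2, some serial $v$ reaches a loose node by a path that has no node of $Z$ after $v$. Let $u$ be the topologically last loose node so reached from $v$. By this choice and Lemma 2, every path from $u$ to a leaf meets $X$ next at $v^+$.

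A path can change parts only on an arc whose tail is in $X$. Hence every child of $u$ is in the part of $v^+$. So $u$ lies in at most two boundaries, those of its own part and of the part of $v^+$. ∎

Assume that $Z$ is clean, and take a plan $\theta$. For a node $y$ that is in $X$ or is a leaf, define a function $g_y$ of the state of $X$ as follows. Clamp $X$ to that state, evaluate the other nodes by the plan, and apply $\theta_y$ to the values of the parents of $y$. If $y\in A_j$, this uses only the plan for $A_j$ and the state of $\partial A_j$.

The function $g_y$ can depend on $v\in X$ only through a directed path with no interior node in $X$. If $v$ is serial, this forces $y=v^+$. Now fix a state $z$ of the ends and a state $\xi$ of the loose nodes. If $y$ is in a run but is not its first node, then $g_y$ becomes a function of the preceding node alone. Every other $g_y$ becomes a constant.

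**Definition 3** *A guess $\gamma$ consists of a state $z$ of the ends and one marked node in each run. A plan for $A_j$ fits $(\gamma,\xi)$ if, with $z$ and $\xi$ fixed, the following hold for $y\in A_j$:*

1. *$g_y=1$ if $y$ is a leaf;*
2. *$g_y=\xi(y)$ if $y$ is loose;*
3. *$g_y$ is constant if $y$ is marked;*
4. *$g_y$ is not constant if $y$ follows the mark in its run.*

*Its parity vector $\pi_j$ has one bit for each run: the sum modulo 2 of $g_y(0)$ over the nodes $y\in A_j$ at or after the mark of that run.*

Fitting and parity depend on $\xi$ only through the loose nodes of $\partial A_j$. Since each run has one end, $z$ can also be read as a vector indexed by runs.

**Theorem 1** *Let $Z$ be clean. A plan for $V$ succeeds iff, for some $\gamma$ and $\xi$, its restrictions to all parts fit $(\gamma,\xi)$ and*
$$\pi_0+\cdots+\pi_r=z \pmod 2 .$$

**Proof.** By induction in topological order, a state $x$ of $X$ agrees with the outcome iff $x(y)=g_y(x)$ for all $y\in X$. In that case each leaf $y$ has value $g_y(x)$. A nonconstant function of one bit has the form $g(b)=b+g(0)$. So, under conditions 3 and 4, composing the functions along a run gives the corresponding bit of $\sum_j\pi_j$.

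If the plan succeeds, take $z$ and $\xi$ from its outcome. In each run, mark the last node whose function is constant. There is one, since the first node qualifies. All the conditions then hold.

Conversely, suppose the conditions hold. Give the loose nodes their values in $\xi$, and obtain values along each run by composition. The parity equation says that the ends receive their values in $z$. This state therefore satisfies $x(y)=g_y(x)$ throughout $X$. It agrees with the outcome, and condition 1 gives success. ∎

## 4 SPINE WIDTH

A *jointree* is a tree whose vertices $t$ carry clusters $B_t\subseteq V$. Each family lies in some cluster, and the clusters containing any given node form a subtree. A *separator* is the intersection of two adjacent clusters. Jointrees are the tree decompositions of the *moral graph* $M$, which joins any two members of a family.

**Definition 4** *A spine at $t$ is a set $Z_t\subseteq B_t$ such that every family, and every separator at $t$, contains at most two nodes of $B_t\setminus Z_t$. The spine width of $\mathcal G$ is the least $k$ for which some jointree has a spine of breadth at most $k$ at every vertex.*

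A whole cluster is a spine, so spine width is at most treewidth plus one. In general, both the spine and the rest of the cluster may be arbitrarily large.

**Example 1** For an undirected graph $H$, build $\mathcal G_H$ as follows. There is a root for each vertex of $H$. There is a *gate* for each edge, whose parents are the two corresponding roots. Finally, there is a directed path with one node for each root and then one for each gate, and each path node has that root or gate as a parent. This graph has one leaf and at most two parents per node.

Take a central cluster that holds the path and all roots, with the path as its spine. For each gate, attach a cluster that holds the path, the gate and its parents, with the path and the gate as its spine. The path is a chain, so the spine width is at most two.

If $H$ is a cubic expander, then $\mathcal G_H$ has bounded degree and contains a subdivision of $H$ on its roots and gates. Every jointree therefore has a cluster with $\Omega(n)$ roots and gates. These are pairwise incomparable, so the cluster has both size and breadth $\Omega(n)$.

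The jointree need not be supplied. The next proof combines dynamic programming over candidate separators [Arnborg *et al.*, 1987] with Tutte's idea of splitting a graph into 3-connected pieces.

**Theorem 2** *Given $k\geq1$ and a graph of spine width at most $k$, a jointree with spines of breadth at most $k+2$ can be found in time $n^{O(k)}$.*

**Proof.** Write $N(D)$ for the set of neighbors of $D$ in $M$ that lie outside $D$. Write $\mathrm{cl}(Y)$ for the set of all dominators of nodes of $Y$. Call $Z$ *basic* if $Z=\mathrm{cl}(Y)$ with $|Y|\leq k+2$. A basic set has breadth at most $k+2$, and the closure of any set of breadth at most $k+2$ is basic. A *region* is a component left by deleting from $M$ a basic set and at most two more nodes.

*The algorithm.* Let $D$ be a region, and let $Z$ be a basic set for which $S=N(D)\setminus Z$ has at most two nodes. Let $J$ be the subgraph of $M$ induced by $D\cup S$, with $S$ made a clique. The *fan set* of three nodes of $J$ consists of those nodes and every node joined to them by three paths in $J$ that share only their start.

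The pair $(Z,F)$ is a *move* for $D$ if:

- $S\subseteq F\subseteq(D\cup S)\setminus Z$, and $Z\cup F$ meets $D$;
- $F$ is a fan set or has at most three nodes;
- every family has at most two nodes in $F$;
- every component of $D\setminus(Z\cup F)$ has at most two neighbors in $F$.

These components are smaller regions. Call $D$ *solved* if it has a move whose components are all solved. There are $n^{O(k)}$ regions and moves, so the solved regions can be found in order of size in time $n^{O(k)}$.

Suppose all components of $M$ are solved. Give each region $D$ used in the solution the cluster $N(D)\cup((Z\cup F)\cap D)$, with the nodes in $Z$ as its spine. Attach below it the clusters of its components, and join the top clusters through an empty one. The separator above $D$ is $N(D)$. The conditions on moves show that this is a jointree of the required kind.

*Completeness.* Root a jointree that has spines $Z_t$ of breadth at most $k$. Let $Y_t$ be the separator above $t$, empty at the root. Let $W_t$ be the set of nodes that occur only in the subtree of $t$. Put
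$$Z_t^*=\mathrm{cl}(Z_t\cup Y_t),\qquad F_t=B_t\setminus Z_t^* .$$
The set $Z_t^*$ is basic. I claim that a region $D\subseteq W_t$ is solved whenever $S=N(D)\setminus Z_t^*$ consists of at most two nodes of $F_t$. At the root, this covers the components of $M$. The proof is by induction on $|D|$, and then on the height of $t$.

*Case 1: $D$ meets $Z_t^*$.* Then $(Z_t^*,S)$ is a move, and the induction applies to its components.

*Case 2: $D$ avoids $Z_t^*\cup F_t$.* Then $D\subseteq W_s$ for a child $s$ of $t$, and $N(D)\subseteq Y_s\cup W_s$. A neighbor $u\in W_s$ is not in $B_t$. It is therefore in $Z_t^*$, and it dominates some $y\in B_t$. A directed path from $y$ to $u$ meets $Y_s$, so (D) gives $u\in\mathrm{cl}(Y_s)$. Thus $N(D)\subseteq Z_s^*$, and the induction applies at $s$.

*Case 3: $D$ avoids $Z_t^*$ and meets $F_t$.* Call $F$ *good* if $S\subsetneq F\subseteq F_t\cap(D\cup S)$ and every component of $J-F$ has at most two neighbors in $F$. The set $F_t\cap(D\cup S)$ is good, because each remaining component lies in $W_s$ for a child $s$, and its neighbors in $F_t$ lie in $Y_s$. Take a minimal good set $F$. It suffices to show that $F$ is a fan set when $|F|\geq4$. For then $(Z_t^*,F)$ is a move, and the induction applies to its components.

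Define a graph $\Gamma$ on $F$ by joining two nodes if they are adjacent in $J$ or border the same component of $J-F$. Suppose $\Gamma$ is not 3-connected. Then $F$ is a union of proper subsets $F',F''$ with $|F'\cap F''|\leq2$ and no edge of $\Gamma$ between their differences. As $S$ is a clique, we may assume $S\subseteq F'$.

Each node of $S$ borders the connected set $D$, which meets $F$, so it has a $\Gamma$-neighbor in $D$. Since the nodes of $F'\setminus F''$ have all their $\Gamma$-neighbors in $F'$, it follows that $F'\neq S$. A component of $J-F'$ either is a component of $J-F$ or has all its neighbors in $F'\cap F''$. So $F'$ is good, contrary to minimality.

Hence $\Gamma$ is 3-connected. Fix three of its nodes. By Menger's theorem, every other node of $F$ has a fan to them in $\Gamma$. The fan lifts to $J$, since each component of $J-F$ serves at most one edge of $\Gamma$. A node outside $F$ has no such fan, since at most two nodes cut it off from $F$. So $F$ is a fan set. ∎

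## 5 COMPUTING ARGUMENTS

**Theorem 3 (Main Theorem)** *Let an argument network with $n$ nodes be given, together with a jointree whose clusters have at most $c$ nodes and whose spines have breadth at most $k$, where $k\geq1$. Let $\delta$ be a state of some leaves, and let $\phi$ be a disjunction of $q\geq0$ literals on arbitrary nodes. Then $\Delta(\delta\supset\phi)$ can be constructed, as a circuit over the table entries with gates $\wedge,\vee,\neg$, in time*
$$(2+c/k)^{O((q+1)k)}\;n^{O(1)} .$$

Theorems 2 and 3 give the result announced in the introduction.

**Corollary 1** *In a network of spine width at most $k$, where $k\geq1$, let $\delta$ be a state of some leaves. Then $\Delta(\neg\delta)$ and all arguments $\Delta(\delta\supset\ell)$ for literals $\ell$ can be constructed as circuits in time $n^{O(k)}$.*

At treewidth $w$, taking $c=k=w+1$ and $q\leq 1$ gives $2^{O(w)}n^{O(1)}$. The theorem thus recovers the polytree and jointree bounds up to a polynomial, although those algorithms remain faster where they apply.

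The proof needs one more tool. Brakensiek *et al.* [2019] showed that 2-SAT remains tractable under a global linear constraint modulo a constant, and they related such problems to low-degree polynomials. The next lemma is an argument of that kind.

**Lemma 4** *Given a satisfiable 2-CNF on $c$ variables and a number $d$, one can list at most $\sum_{i\leq d}\binom ci$ models with the following property. Every polynomial over $\mathbb F_2$ of degree at most $d$ that is nonzero on some model is nonzero on a listed model. The time is polynomial in this bound and the size of the formula.*

**Proof.** Find a model, and negate variables so that it is all zero. Degrees are unchanged. Every clause now has the form $\neg a$, $\neg a\vee\neg b$, or $a\supset b$. Identify an assignment with its set of true variables. Any subset of a model that is closed under the implications is then a model. List the implication closures of all sets of at most $d$ variables, keeping those that are models.

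Let $Y$ be a minimal model on which the polynomial is nonzero. Let $C_1,\ldots,C_s$ be the strong components of the implication graph on $Y$ that have no incoming arc. Then $Y$ is the closure of a set with one variable from each $C_i$, and deleting any union of the $C_i$ leaves a model.

Substitute a single variable $y_i$ for all variables of $C_i$, and fix the other variables as in $Y$. By minimality, the resulting function is nonzero only when all $y_i$ are 1. It is therefore $y_1\cdots y_s$, which has degree $s$. So $s\leq d$, and $Y$ is listed. ∎

**Proof of Theorem 3.**

*Step 1: reduction to success.* For each literal in the conjunction $\delta\wedge\neg\phi$, add a new child of its node that is true exactly when the literal holds. Give each remaining old leaf a child that is always true. By Lemma 1, $\omega\models\Delta(\delta\supset\phi)$ iff no plan for the new network succeeds. Attach each new two-node family to the jointree as a cluster with an empty spine.

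This multiplies breadth by at most $q+1$. To see why, let $I(v)$ be the set of nodes of $\phi$ that equal or descend from $v$. Along an old chain, $I(v)$ can only shrink, so it takes at most $q+1$ values.

Suppose $v$ dominated $u$ and $I(u)=I(v)$. Consider a path from $u$ to a new leaf with parent $i$. If $i$ is an old leaf, the path contains $v$. Otherwise $i\in I(v)$. Continue from $i$ to an old leaf instead. The resulting path contains $v$, and $v$ cannot come after $i$. So $v$ still dominates $u$.

From now on, $k$ denotes the increased bound on breadth, and $c\geq2$.

*Step 2: preparing the tree.* For each node $v$, attach a pendant vertex labelled $v$ to a cluster that contains its family. Delete branches that carry no label. Each internal vertex $t$ now partitions $V$ according to the labels in its branches.

The boundary of a part lies in the corresponding separator, or in the family if the branch is a pendant vertex. So the union $X$ of these boundaries lies in $B_t$. With $Z=Z_t\cap X$, each boundary contains at most two loose nodes. Each loose node lies in at least two boundaries.

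Suppose $t$ has degree at least four and some loose node lies in exactly two boundaries. Move these two branches to a new vertex adjacent to $t$. At both vertices, use the old $Z$, intersected with the new union of boundaries. The chosen node is not in the boundary of the merged part, so that boundary again has at most two loose nodes.

Repeat this as long as possible. Each step lowers the degree of $t$ and creates a vertex of degree three, so there are polynomially many steps. Finally, a vertex of degree at most three has at most three loose nodes; add them to its set $Z$.

By Lemma 3, every internal vertex now has a clean set $Z$ of breadth at most $k+3$. By Lemma 2, it has at most $K=2k+6$ runs. Their lengths sum to at most $c$, so there are at most $2^K(1+c/K)^K$ guesses.

*Step 3: messages.* Fix $\omega$, and root the tree at an internal vertex. Adapting a notion of [Monien, 1985], call a set $\mathcal R$ of plans for $A$ *representative* if every plan for $V\setminus A$ that succeeds with some plan for $A$ succeeds with a member of $\mathcal R$. Each vertex sends upward a representative set for the labels below it.

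A pendant vertex $v$ sends one permitted function and all permitted functions that differ from it in one row. This set is representative, because an outcome uses only one row. The parents of $v$ are pairwise incomparable under dominance, so there are at most $k+2$ of them. The message therefore has at most $2^{k+2}+1$ members.

At an internal vertex, let $A_1,\ldots,A_r$ be the parts below it, with messages $\mathcal R_1,\ldots,\mathcal R_r$. Let $A_0$ be the rest of $V$, which is empty at the root. Consider each guess $\gamma$, each state $\eta$ of the loose nodes of $\partial A_0$, and each vector $\pi$ indexed by runs. For each such triple, solve the following problem:

> (S) Find a state $\xi$ of the loose nodes that extends $\eta$, and one plan from each $\mathcal R_j$, such that these plans fit $(\gamma,\xi)$ and their parity vectors sum to $\pi$.

Keep one combined plan for each triple that has a solution. The kept plans form the message. There are at most $4^{K+1}(1+c/K)^K$ of them, whatever the sizes of the incoming messages.

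This message is representative. Suppose a plan for $A_0$ has a successful extension. Replacing one part at a time, we may assume that the extension uses a member of each $\mathcal R_j$. Theorem 1 supplies $\gamma$ and $\xi$. Let $\eta$ be the restriction of $\xi$ to $\partial A_0$, and let $\pi=\pi_1+\cdots+\pi_r$. Then (S) has a solution, so a plan was kept, with some state $\xi'$ that extends $\eta$. The plan for $A_0$ fits $(\gamma,\xi')$ with unchanged parity. By Theorem 1, it succeeds with the kept plan.

At the root, therefore, a successful plan exists iff one of the kept plans succeeds.

*Step 4: solving (S).* Let $\xi_j$ be the restriction of $\xi$ to the at most two loose nodes of $\partial A_j$. For each value of $\xi_j$, compute the set $P_j(\xi_j)$ of parity vectors of the members of $\mathcal R_j$ that fit. The conditions $P_j(\xi_j)\neq\emptyset$, together with $\eta$, form a 2-CNF in $\xi$. If it is unsatisfiable, then (S) has no solution.

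Otherwise, apply Lemma 4 with $d=2K$. For each listed $\xi$, test whether
$$\pi\in P_1(\xi_1)+\cdots+P_r(\xi_r).$$
This is done by forming the partial sums in turn, keeping a witness for each of their at most $2^K$ elements.

The list misses nothing. Suppose (S) has a solution with state $\xi^*$ and parity vectors $\pi_j^*$. Choose functions $p_j$ such that $p_j(\xi_j^*)=\pi_j^*$, and such that $p_j(\xi_j)\in P_j(\xi_j)$ whenever that set is nonempty. Each coordinate of $p_j$ depends on at most two bits and so has degree at most two. The polynomial
$$\prod_{\text{runs }\rho}\Bigl(1+\pi[\rho]+\sum_{j=1}^r p_j(\xi_j)[\rho]\Bigr)$$
has degree at most $2K$ and is nonzero at $\xi^*$. It is therefore nonzero at a listed model, and the test succeeds there.

*Step 5: the circuit.* The list has at most $\binom{c+2K}{2K}\leq\bigl(e(1+c/(2K))\bigr)^{2K}$ members. So the whole procedure is deterministic and takes time $T=(2+c/k)^{O(k)}n^{O(1)}$. It uses $\omega$ only through the truth values of the table entries.

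The standard simulation of a time-$T$ computation by a circuit now gives, in time $T^{O(1)}$, a circuit over these entries that is true iff no plan succeeds. By Step 1, this circuit is $\Delta(\delta\supset\phi)$. ∎

## 6 SEPARATIONS AND LIMITS

### 6.1 Earlier methods

The polytree and jointree algorithms have probabilistic counterparts, and they combine table entries by conjunction and disjunction alone. Neither feature can be kept in Theorem 3, the first under the assumption that #P-hard problems are intractable.

I use the following known result. For even $m$, consider the *odd factor* function of the edges of an $m$-vertex graph, which is true iff every component has an even number of vertices. Its monotone circuits have size $2^{m^{\Omega(1)}}$ [Cavalar *et al.*, 2025]. This improves the bound $m^{\Omega(\log m)}$ of [Babai *et al.*, 1999].

**Theorem 4** *Consider the graphs $\mathcal G_H$, which have spine width at most two.*

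1. *Computing the probability of the leaf in Bayesian networks on these graphs is #P-hard.*
2. *There are argument networks on these graphs, each entry being a constant or a single assumption, for which every $\wedge,\vee$-circuit over the entries that computes $\Delta(\neg\mathit{leaf})$ has size $2^{n^{\Omega(1)}}$.*

**Proof.** (1) Make the roots uniform and each gate the disjunction of its parents. Let the path compute the conjunction of the gates. The probability of the leaf is then the fraction of vertex sets that cover all edges of $H$. Counting these sets is #P-hard [Valiant, 1979].

(2) Let $H$ be complete on $m$ vertices, so that $n=\Theta(m^2)$. Leave the roots unconstrained. For each edge $e$, let an assumption $a_e$ force its gate to be false when the two parents differ, and let all other entries of that table be false. Let the path compute the parity of the roots and then conjoin it with every gate.

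The leaf can be true iff some assignment with an odd number of true roots is constant on each component of the graph $\{e:a_e\}$. This holds iff some component is odd. So $\Delta(\neg\mathit{leaf})$ is the odd factor function. ∎

The second bound also applies to decomposable negation normal forms of $\neg\Delta(\neg\mathit{leaf})$, the representation used in [Darwiche, 1998]. Such a form expands into consistent implicants of an antitone function. It therefore stays correct when its positive literals are replaced by true, and dualizing it then gives a monotone circuit for the argument.

### 6.2 The form of the theorem

**Theorem 5** *(1) If "two" is replaced by "three" in Definition 4, then Theorem 3 fails unless $\mathrm P=\mathrm{NP}$. (2) The time in Corollary 1 cannot be improved to $f(k)\,n^{O(1)}$, with $f$ computable, unless $\mathrm{FPT}=\mathrm W[1]$.*

**Proof.** All entries below are constants, so a circuit for $\Delta(\neg\delta)$ decides whether $\delta$ is possible.

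(1) In Example 1, let each gate have three parents and evaluate one clause of a 3-CNF. Let the path conjoin the gates. The same jointree works under the relaxed definition, and the leaf can be true iff the formula is satisfiable.

(2) I reduce from the W[1]-hard problem of finding a clique of size $s\geq3$. List the ordered pairs of adjacent vertices as $e_1,\ldots,e_m$.

For each pair of clique positions $a<b$, build a *selector*. It has a path $z_0\to\cdots\to z_m$, whose tables impose $\neg z_0$, $z_m$ and $z_{i-1}\supset z_i$, and nodes $x_i=z_i\wedge\neg z_{i-1}$. Exactly one $x_i$ is true, and it proposes the two vertices of $e_i$ for positions $a$ and $b$.

For each ordered pair of distinct selectors $S,S'$ that share a position, list their $x$-nodes in order of the vertex proposed for that position, with $S$ first on ties. Add a path that reads this list, starting from 0. It takes the value 0 at a true node of $S$, takes the value 1 at a true node of $S'$, and otherwise copies its previous value. Its leaf is true iff the proposal of $S$ is at most that of $S'$.

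All leaves can thus be true iff the selectors can agree, that is, iff there is an $s$-clique. There is a jointree whose clusters consist of all $O(s^3)$ comparison paths and one triple $\{z_{i-1},z_i,x_i\}$. Each path is a chain, so the spine width is $O(s^3)$. ∎

### 6.3 Polytrees with shared roots

For one natural extension of polytrees, Theorem 3 reaches the exact limit of tractability. A *shape* is a tree directed toward a single leaf in which every non-root has two parents. A *folding* identifies its roots in any way. *Pruning* deletes a root and merges its child with the remaining parent.

Call a node *heavy* if it descends from at least three roots of the shape. Call it *critical* if it is heavy and has no heavy parent.

**Theorem 6** *Let $\mathcal C$ be a class of shapes closed under pruning. If the number of critical nodes is bounded on $\mathcal C$, then the arguments of Corollary 1 can be constructed in polynomial time on all foldings. Otherwise they have no polynomial-size circuits in general, unless $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$.*

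**Proof.** A shape with no critical node has at most three nodes. Suppose there are $p\geq1$ critical nodes. Each descends from at most four roots, and the heavy nodes are covered by $p$ chains in every folding.

Take a central cluster that holds all heavy nodes and all roots. Its spine consists of the heavy nodes and the roots above critical nodes. For each heavy node, attach a cluster that holds its family and the parents of its non-heavy parents. This cluster has at most seven nodes and serves as its own spine. Each separator and each family contains at most two nodes of the central cluster outside its spine. So the spine width is at most $7p$, and Corollary 1 applies.

Now suppose the number of critical nodes is unbounded. For $p=8\binom m3$, pruning gives a shape in $\mathcal C$ with $p$ critical nodes and at most $4p$ roots. Fold it so that these nodes can evaluate all three-literal clauses on $m$ variables. Let an assumption $a_C$ force the node of clause $C$ to be false when $C$ is false, and leave that node otherwise unconstrained. Let the later nodes compute conjunctions.

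Then $\Delta(\neg\mathit{leaf})$ says that $\{C:a_C\}$ is unsatisfiable. Polynomial-size circuits for it would put NP in P/poly. ∎

## 7 APPLICATIONS

Fix a bound on spine width. Let $\delta$ be a state of some leaves and $\ell$ a literal. In nonmonotonic reasoning, whether $\delta\supset\ell$ follows under a complete choice of assumptions is decided by evaluating its argument. Truth maintenance and diagnosis also involve partial choices, which can be handled when assumptions are local.

**Corollary 2** *Suppose that spine width is bounded, each assumption occurs in only one table, and each table mentions $O(\log n)$ assumptions. Then membership in the label of $\delta\supset\ell$, that is, among the prime implicants of its argument, can be tested in polynomial time. The diagnoses of $\delta$, that is, the models of $\neg\Delta(\neg\delta)$, can be listed with polynomial delay.*

**Proof.** Let $\alpha$ be a satisfiable conjunction of assumption literals. Replace each entry by true if $\alpha$ entails it, and by false otherwise. This takes polynomial time and gives an argument network.

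In each table, only one entry can exclude a given state of $V$, and different tables have disjoint assumptions. So a state is possible under some extension of $\alpha$ iff it is possible in the new network. Corollary 1 therefore decides whether $\alpha$ entails $\Delta(\delta\supset\ell)$, and whether it entails $\Delta(\neg\delta)$.

Primality is tested by deleting each literal of $\alpha$ in turn. And $\alpha$ extends to a diagnosis iff it does not entail $\Delta(\neg\delta)$, so a backtracking search never needs to enter a branch without a diagnosis. ∎

## CONCLUSION

I have extended the polytree theorem for argument networks to all graphs of bounded spine width, with arbitrary tables and arbitrary observations on the leaves. This class contains graphs of linear treewidth, graphs on which probabilistic inference is #P-hard, and networks whose arguments are short only with negation. The result is exact for foldings of pruning-closed classes of shapes, assuming $\mathrm{NP}\not\subseteq\mathrm P/\mathrm{poly}$. I do not claim that bounded spine width is necessary for tractability on general graphs.
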